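# Strong Global Convergence of the Consensus-Based Optimization Algorithm at Polynomial Cost in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based optimization (CBO) minimizes a function by moving a swarm of particles toward a Gibbs-weighted average of their positions. Its global convergence is usually derived from a continuous-time mean-field model. We show that, over the time horizon prescribed by that theory, anisotropic CBO needs $\exp(d^{1-o(1)})$ particles even for a parabola in dimension $d$. Our main result is that the same time-discrete algorithm overcomes the curse of dimensionality when it is run at the largest mean square stable step size. With constant hyperparameters, weak noise and Gaussian initial data, every particle reaches the global minimizer to any fixed mean square accuracy in the maximum norm after $d^5\operatorname{polylog}(d)$ function evaluations. This holds for a class of nonsmooth objectives that may have exponentially many local minima. The class contains additively separable functions with arbitrary one-dimensional landscapes, as well as densely coupled perturbations of such functions. The result extends to blocks of variables, with the same power of $d$ for every block size. At this step size, multiplicative noise produces rare particles that each search one block globally, while the Gibbs weights remain nondegenerate.

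**Keywords:** global optimization, consensus-based optimization, curse of dimensionality, strong convergence, mean square stability, over-relaxation

**AMS subject classifications:** 65K10, 90C26, 90C56, 65C35, 68Q25

## 1 Introduction

We consider the problem of finding
$$x^*=\operatorname*{arg\,min}_{x\in\mathbb R^d}\mathcal E(x)$$
for a nonconvex and nonsmooth function $\mathcal E$ that can only be evaluated pointwise. Without structural assumptions, every method needs a number of evaluations that is exponential in $d$. A metaheuristic is therefore useful in high dimensions only if it exploits structure. Consensus-based optimization (CBO) [16] has an unusually complete convergence theory [11, 12, 2], and its anisotropic version [6] was designed for high-dimensional problems. We ask whether the algorithm, with finitely many particles and a positive step size, can solve multimodal problems at a cost polynomial in $d$.

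The algorithm starts from $N$ independent samples $X^i_0\sim\rho_0$ and iterates
$$X^i_{k+1}=X^i_k-\lambda\Delta t\,(X^i_k-m_k)+\sigma D(X^i_k-m_k)\,\Delta B^i_k,\qquad k=0,\dots,K-1. \tag{1.1}$$
The increments $\Delta B^i_k\sim\mathcal N(0,\Delta t\,I_d)$ are independent, $\alpha,\lambda,\sigma,\Delta t>0$ are hyperparameters, and the consensus point is
$$m_k=\sum_{i=1}^N\pi^i_kX^i_k,\qquad \pi^i_k=\frac{e^{-\alpha\mathcal E(X^i_k)}}{\sum_{l}e^{-\alpha\mathcal E(X^l_k)}}.$$
A run uses $NK$ evaluations of $\mathcal E$.

To treat the usual noise models together, let $d=n\kappa$ and split $x=(x_1,\dots,x_n)$ into blocks $x_j\in\mathbb R^\kappa$. We set
$$D(x)=\operatorname{diag}\big(|x_1|I_\kappa,\dots,|x_n|I_\kappa\big),\qquad \|x\|_\infty=\max_j|x_j|,\qquad\|x\|_1=\sum_j|x_j|.$$
For $\kappa=d$ this is isotropic CBO. For $\kappa=1$ it is anisotropic CBO, because $\operatorname{diag}(|x_j|)$ and $\operatorname{diag}(x_j)$ generate the same Markov chain. In both cases $\kappa$ is the constant $\kappa(D)$ of [2].

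One step of (1.1) multiplies the mean square distance of a particle from $m_k$ by $(1-\lambda\Delta t)^2+\kappa\sigma^2\Delta t$. This factor is at most one exactly when
$$\Delta t\le\Delta t_*:=\frac{2\lambda-\kappa\sigma^2}{\lambda^2}. \tag{1.2}$$
We call such step sizes *mean square stable*.

### 1.1 Contributions and main result

Bonandin, Riedl and Veneruso [2] proved for $2\lambda>\kappa\sigma^2$ that the mean square error of (1.1) is at most $C_{\rm NA}\Delta t+C_{\rm MFA}N^{-1}$ plus a term that decays exponentially in $K\Delta t$, provided $\rho_0$ has enough moments. Their estimate suggests taking $\Delta t$ small. We keep the condition $2\lambda>\kappa\sigma^2$ and take $\Delta t=\Delta t_*$.

**Theorem 1.1.** *Let $\mathcal E$ satisfy Assumptions 2.1 and 2.2, and let $R>0$ and $r\in(0,1]$. There is a constant $C_0$ with the following property. It depends only on $\kappa$, $R$, $r$ and the constants in the assumptions, and not on $n$.*

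*For every $\alpha\ge C_0\log\log(16d)$ there are $\sigma,\delta\in(0,1)$ and $N,K\in\mathbb N$, with*
$$\lambda=2,\qquad \kappa\sigma^2\le n^{-2},\qquad\Delta t=\Delta t_*,\qquad N\le e^{C_0\alpha}d^3,\qquad K\le e^{C_0\alpha}d^2,$$
*such that, whenever $\|x_0-x^*\|_\infty\le R$ and $\rho_0=\mathcal N(x_0,\delta^2I_d/\kappa)$, every particle satisfies*
$$\mathbb E\|X^i_K-x^*\|_\infty^2\le r^2. \tag{1.3}$$
*If $\mathcal E$ is also convex on $\{\|x-x^*\|_\infty\le r\}$, then $r^2$ in (1.3) can be replaced by $e^{-\alpha/C_0}$.*

The parameters are given in (2.4). They depend on $\mathcal E$ only through the constants in the assumptions.

**Corollary 1.2.** *Let $\varepsilon\in(0,1]$. In the setting of Theorem 1.1, the accuracy $\mathbb E\|X^i_K-x^*\|_\infty^2\le\varepsilon$ is reached with*

1. *$NK\le d^5(\log 16d)^{C_\varepsilon}$ evaluations in general;*
2. *$NK\le d^5(\varepsilon^{-1}\log 16d)^{C}$ evaluations under the local convexity condition.*

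*Neither exponent depends on $n$, and $C$ does not depend on $\varepsilon$. In the second case, the Euclidean accuracy $\mathbb E|X^i_K-x^*|^2\le\varepsilon$ is therefore reached at a cost polynomial in $d$ and $1/\varepsilon$.*

The next result shows why the usual parameter choices cannot give such a guarantee.

**Theorem 1.3.** *Let $x^*=(v,\dots,v)$ for a unit vector $v\in\mathbb R^\kappa$, and let $\rho_0=\mathcal N(0,\delta^2I_d/\kappa)$ with $0<\delta\le1$. Put $\mathcal O=\mathbb E|\langle X^i_K,x^*\rangle|/|x^*|^2$. The following bounds hold for all $\alpha$, $N$ and $K$.*

*(i) If $\mathcal E(x)=|x-x^*|^2$ and $\Delta t\le\Delta t_*$, then*
$$\mathcal O\le33\,(1+\lambda K\Delta t)^3\sqrt{\log(2N)/n}.$$

*(ii) If $56\kappa\sigma^2(2+\log N)\le\lambda(2-\lambda\Delta t)$, then for every objective*
$$\mathcal O\le\frac{19}{2-\lambda\Delta t}\sqrt{(2+\log N)/n}.$$

By Markov's inequality, a given particle, or the mean of the swarm, lies within $\|\cdot\|_\infty$-distance $1/2$ of $x^*$ with probability at most $2\mathcal O$. For $\kappa=1$, part (i) thus shows that success within a horizon $\lambda K\Delta t=O(\log d)$ requires $\log N\gtrsim d/\log^6d$. Part (ii) shows that for weak noise, $\kappa\sigma^2\le\lambda/n$, a swarm of polynomial size succeeds at no horizon unless $\lambda\Delta t\ge2-O(\sqrt{\log n/n})$. At the noise level of Theorem 1.1, a step size close to $\Delta t_*$ is therefore necessary.

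The mechanism behind Theorem 1.1 is the following. For $\lambda\Delta t\approx2$, a step reflects the swarm through the consensus point. The swarm can then travel while its shape changes only slowly. The noise multiplies each block of each particle's offset from the center by an independent random factor. At $\Delta t=\Delta t_*$ the second moment of the offsets is conserved, but it is carried by ever rarer and larger values. Eventually a small fraction of the particles has an offset of order one in a single block and tiny offsets in all others. These particles search that block globally.

To the best of our knowledge, Theorem 1.1 is the first mean square guarantee of polynomial cost in $d$ for the particles of (1.1) on multimodal objectives. It relates to earlier work as follows.

- The bounds in [11, 2] cover general objectives through a mean-field limit. Apply [2, Theorem 1.1] to the parabola with $\kappa=\delta=1$, a sufficiently large fixed horizon and $\Delta t\to0$. Theorem 1.3(i) then forces $C_{\rm MFA}\ge e^{cd}$ for large $d$. The underlying effect is the collapse of importance weights in high dimensions, known from particle filters [1].
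- The closest work is [3]. For additively separable objectives, it shows that the threshold for $\alpha$ in anisotropic CBO depends only on the dimension of the summands. The number of particles is again proportional to a mean-field constant, which [9, Section 2.1] describes as independent of $d$. Since the horizon there is $O(\log d)$, Theorem 1.3(i) shows that this constant cannot even be polynomial in $d$. Theorem 1.1 obtains polynomial cost in a different parameter regime. It also covers approximately separable functions, for which [9, Section 5] asks for guarantees.
- Finite swarms are analyzed directly in [13, 5]. The former proves exponential consensus formation. The latter uses the best particle as consensus point, and its success probability rests on sampling an initial particle near $x^*$. Theorem 1.1 needs no such particle.
- Large time steps are used in [10] for modified schemes with non-vanishing isotropic noise. The authors note that the curse of dimensionality affects their particle estimates in general.

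Several ingredients come from elsewhere. Relaxation parameters close to $2$ are classical for linear systems [17]. The benefit of coordinatewise heavy-tailed mutations on separable functions was observed for evolution strategies in [14]. Lemma 3.3 adapts a device of Catoni [7] to dependent processes. The treatment of an exceptional event by a moment bound follows [12, 2].

The result has limitations. The constant $C_0$ is large, and the exponent $5$ is not claimed to be optimal. For isotropic noise $C_0$ depends on $d$. For $1<\kappa<d$ the partition into blocks must be known, because it enters $D$.

### 1.2 Organization

Section 2 states the assumptions and deduces Theorem 1.1 from two intermediate theorems. These are proved in Section 3, and Theorem 1.3 is proved in Section 4. The appendices list the classical inequalities we use and the parameters of the proof.

### 1.3 Notation

The Euclidean norm is $|\cdot|$. The indices $i$, $j$ and $k$ refer to particles, blocks and steps. We write $x[j,y]$ for the vector $x$ with its $j$th block replaced by $y$. The filtration generated by the initial data and the first $k$ increments is $(\mathcal F_k)$. In Sections 2 and 3, the letters $c,C>0$ and the $O(\cdot)$ notation involve only $\kappa$, $R$, $r$ and the constants in the assumptions.

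## 2 Discussion of the main result

### 2.1 Assumptions

**Assumption 2.1.** There are $H>0$ and $L\ge1$ such that $P(x)=\mathcal E(x)-H|x-x^*|^2$ satisfies $|P(x)-P(y)|\le L\|x-y\|_1$ for all $x,y$.

**Assumption 2.2.** There are $\theta\in(0,1)$ and $\mathcal E_\infty,\eta,\nu>0$ such that, with $\Gamma(s)=\min\{\mathcal E_\infty,(\eta s)^{1/\nu}\}$,
$$\mathcal E(x)-\mathcal E(x[j,x^*_j])\ge\Gamma(|x_j-x_j^*|)\qquad\text{whenever }|x_j-x^*_j|\ge\theta\|x-x^*\|_\infty.$$

**Remark 2.3** (Discussion of the assumptions). Assumption 2.2 says that correcting one of the worst blocks lowers the objective. Correcting the blocks one after another shows that $x^*$ is the unique global minimizer.

For a separable function $\mathcal E(x)=\sum_j\mathcal E_j(x_j)$, Assumption 2.2 follows from the inverse continuity condition [2, Assumption 2.2] for the summands. Their local minima and barriers are otherwise arbitrary.

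Assumption 2.1 combines Lipschitz continuity in each block with a quadratic far field. If a separable function is given only on a box, with uniformly Lipschitz summands, then $\mathcal E(\Pi x)+|x-\Pi x|^2$ satisfies it, where $\Pi$ is the projection onto the box. This extension preserves Assumption 2.2 up to a change of constants.

Separability is not required. Let $\mathcal E=\sum_j\mathcal E_j+\Psi$, where
$$\mathcal E_j(y)-\mathcal E_j(x_j^*)\ge|y-x_j^*|^2,\qquad|\nabla_j\Psi(x)|\le J\|x-x^*\|_\infty,\qquad J<1.$$
For $\theta\in(J,1)$, the left-hand side in Assumption 2.2 is at least $(1-J/\theta)|x_j-x_j^*|^2$. For example, with $\kappa=1$ the coupled Rastrigin function
$$\sum_j\big(x_j^2+A(1-\cos2\pi x_j)\big)+\frac1d\sum_{j<l}J_{jl}\sin x_j\sin x_l,\qquad A\ge0,\quad|J_{jl}|\le J<1,$$
satisfies both assumptions uniformly in $d$ and is convex on $\{\|x\|_\infty\le1/4\}$.

### 2.2 Proof of the main result Theorem 1.1

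We first separate the position of the swarm from its shape. Put
$$\tau=\lambda\Delta t,\qquad a=1-\tau,\qquad h=\sigma^2\Delta t,\qquad b=\sqrt{\kappa h},\qquad \xi^i_k=\Delta B^i_k/\sqrt{\kappa\Delta t}.$$
Then $\mathbb E|\xi^i_{k,j}|^2=1$, and (1.2) reads $a^2+b^2\le1$. Let $\mu_0$ be the mean of $\rho_0$. Define the *center* $\mu_k$ and the *offsets* $U^i_k$ by
$$g_k=m_k-\mu_k,\qquad\mu_{k+1}=\mu_k+\tau g_k,\qquad U^i_k=X^i_k-\mu_k.$$
The algorithm becomes
$$U^i_{k+1,j}=aU^i_{k,j}+b\,|U^i_{k,j}-g_{k,j}|\,\xi^i_{k,j},\qquad g_k=\sum_i\pi^i_kU^i_k. \tag{2.1}$$

Until the end of Section 3 we translate coordinates so that $x^*=0$. We set
$$R_1=\max\{R,L/H\}+2,\qquad r_1=\min\Big\{\frac r4,\frac{\Gamma(r/4)}{4(L+H)}\Big\},$$
$$\Lambda=\frac{\alpha\Gamma(r/4)}2,\qquad\beta=\exp\Big(-\frac{\alpha\Gamma(r_1)}{4\kappa+32}\Big).$$
These definitions give
$$\max\{e^{-\alpha\Gamma(r_1)},e^{-\Lambda/2}\}\le\beta^{\kappa+8}. \tag{2.2}$$
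The target radius for the center is $\varrho=r/2$ in general, and $\varrho=\beta^{\min\{1,\nu\}/2}$ under the convexity condition.

Next we truncate the weights of particles that have many large blocks. Let
$$\operatorname{sp}(u)=\sum_j\min\{|u_j|,1\},\qquad \chi(u)=\min\{1,(124\kappa+1-\operatorname{sp}(u))_+\},$$
$$w_\mu(u)=\chi(u)\,e^{-\alpha(\mathcal E(\mu+u)-\mathcal E(\mu))}.$$
Note that $w_\mu(0)=1$.

**Lemma 2.4.** *There is a constant $C_1$ such that, for $\alpha\ge1$, the number $W=e^{C_1\alpha}$ satisfies $W\ge e^\Lambda$ and has the following property. For $u\in\mathbb R^d$ and $\|\mu\|_\infty\le R_1$, the functions $w_\mu(u)$ and $u_jw_\mu(u)$ are bounded by $W$ and are $W$-Lipschitz in $u$ and in $\mu$ with respect to $\|\cdot\|_1$.*

*Proof.* We have
$$\mathcal E(\mu+u)-\mathcal E(\mu)=H|u|^2+2H\langle\mu,u\rangle+P(\mu+u)-P(\mu). \tag{2.3}$$
Since $(L+2HR_1)y-Hy^2/2\le C\min\{y,1\}$ for $y\ge0$, this is at least $H|u|^2/2-C\operatorname{sp}(u)$. On the support of $\chi$, the exponential factor in $w_\mu$ is therefore at most $e^{C\alpha-\alpha H|u|^2/2}$. The local Lipschitz constants of (2.3) in $u$ and $\mu$ are at most $C(1+|u|)$, and $\chi$ is $1$-Lipschitz. The Gaussian factor absorbs the powers of $|u|$, so the product rule gives the claim. ∎

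We now choose
$$\delta=\frac1{nW^{10}},\qquad N=\lceil\delta^{-3}\rceil,\qquad h=\beta^2\delta^2,\qquad K=\lfloor t/h\rfloor, \tag{2.4}$$
where $t>0$ solves $t+\sqrt{2\Lambda t}=\ell:=\log(1/\delta)$. With $\lambda=2$ we take
$$\Delta t=\tfrac12\big(1+\sqrt{1-\kappa h}\big),\qquad\sigma^2=h/\Delta t.$$
Then $\tau\in[1,2]$ and $a^2+b^2=1$, which means $\Delta t=\Delta t_*$.

The constant $C_0$ is chosen last. We may therefore assume that $\alpha$ exceeds any given constant, so that $\varrho\le1$ and the quantities $\alpha\beta$, $\beta/\varrho$ and $\beta/\Gamma(\varrho/4)$ are as small as needed. Since $\ell=\log n+10C_1\alpha$ and $\alpha\ge C_0\log\log(16d)$, we also have
$$10\Lambda\le\ell\le\beta^{-1},\qquad W\ge\beta^{-18},\qquad K\le W\delta^{-2}\le\delta^{-3}. \tag{2.5}$$
We use these facts freely. They give the bounds on $\sigma$, $N$ and $K$ in Theorem 1.1. We call a step $k\le K$ *late* if $kh\ge t-1$.

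Two auxiliary processes are driven by the same noise and start from $U^i_0$. The *free offsets* ignore the interaction:
$$Z^i_{k+1,j}=aZ^i_{k,j}+b\,|Z^i_{k,j}|\,\xi^i_{k,j}.$$
They are independent and identically distributed over both $i$ and $j$. The *stopped offsets* $\widehat U^i_k$ solve the recursion in (2.1) with $g_k$ replaced by $g_k\mathbf 1_{\{\|g_k\|_\infty\le\bar g\}}$, where $\bar g=3W\delta^2$. Finally, let
$$G_{k,j}(\mu)=\mathbb E\big[Z^1_{k,j}\,w_\mu(Z^1_k)\big].$$

The first intermediate result says that this field pushes the worst blocks of the center inward. The second says that the particles reproduce the field.

**Theorem 2.5.** *Let $k\le K$ and $\|\mu\|_\infty\le R_1$. Then $|G_{k,j}(\mu)|\le W\delta^2$ for all $j$. Suppose further that $\|\mu\|_\infty\ge\varrho$, that $|\mu_j|\ge\|\mu\|_\infty-\beta$, and that either $k$ is late or $|\mu_j|\ge L/H$. Then*
$$\big\langle G_{k,j}(\mu),\,\mu_j/|\mu_j|\big\rangle\le-\beta\delta^2/8.$$

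**Theorem 2.6.** *There is an event $\Omega_*$ with $\mathbb P(\Omega_*^c)\le\delta^{50\kappa}$ on which the following holds for all $i$, all $j$, all $k\le K$ and all $\|\mu\|_\infty\le R_1$:*
$$\operatorname{sp}(\widehat U^i_k)\le124\kappa,\qquad\Big|\frac1N\sum_iw_\mu(\widehat U^i_k)-1\Big|\le\frac12,$$
$$\Big|\frac1N\sum_i\widehat U^i_{k,j}w_\mu(\widehat U^i_k)-G_{k,j}(\mu)\Big|\le\frac{\delta^2}W.$$

*Proof of Theorem 1.1.* We work on $\Omega_*$ and show by induction that $\widehat U^i_k=U^i_k$ and $\|\mu_k\|_\infty\le R_1$ for all $k\le K$. This holds for $k=0$. Assume that it holds for some $k<K$.

By Theorem 2.6 the truncation $\chi$ is inactive, so
$$g_{k,j}=\frac{\sum_iU^i_{k,j}w_{\mu_k}(U^i_k)}{\sum_iw_{\mu_k}(U^i_k)}.$$
Theorems 2.5 and 2.6 give $|g_{k,j}|\le2(W+W^{-1})\delta^2\le\bar g$. Hence $\widehat U^i_{k+1}=U^i_{k+1}$, and each block of the center moves by at most $2\bar g$.

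Now suppose that $\|\mu_k\|_\infty\ge R_1-1$, or that $k$ is late and $\|\mu_k\|_\infty\ge\varrho$. Consider a block with $|\mu_{k,j}|\ge\|\mu_k\|_\infty-\beta$, and let $v=\mu_{k,j}/|\mu_{k,j}|$. The two theorems give
$$\langle g_{k,j},v\rangle\le\tfrac23\big(-\beta/8+W^{-1}\big)\delta^2\le-\beta\delta^2/16.$$
Since $|\mu_{k,j}|\ge\varrho/2$, it follows that
$$|\mu_{k+1,j}|\le|\mu_{k,j}|+\tau\langle g_{k,j},v\rangle+\frac{\tau^2|g_{k,j}|^2}{2|\mu_{k,j}|}\le|\mu_{k,j}|-\frac{\beta\delta^2}{16}+\frac{4\bar g^2}{\varrho}.$$
Every other block has norm at most $\|\mu_k\|_\infty-\beta+2\bar g$ after the step. Therefore
$$\|\mu_{k+1}\|_\infty\le\|\mu_k\|_\infty-\beta\delta^2/20. \tag{2.6}$$
As $2\bar g\le1$, we obtain $\|\mu_{k+1}\|_\infty\le R_1$ in every case. This closes the induction.

There are at least $1/(2h)$ late steps before $K$, and $\frac1{2h}\cdot\frac{\beta\delta^2}{20}=\frac1{40\beta}>R_1$. By (2.6), the norm of the center falls below $\varrho$ at a late step and afterwards never exceeds $\varrho+2\bar g$.

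It remains to add the offset and the exceptional event. We show in (3.8) that $\mathbb E|\widehat U^i_K|^2\le4n\delta^2$, and in Lemma 3.4 that $\|X^i_K\|_{L^4}\le\delta^{-3\kappa-8}$. By Minkowski's and Hölder's inequalities,
$$\big(\mathbb E\|X^i_K\|_\infty^2\big)^{1/2}\le\varrho+2\bar g+2\sqrt n\,\delta+\delta^{-3\kappa-8}\,\delta^{50\kappa/4}\le2\varrho.$$
The two choices of $\varrho$ give the two assertions. ∎

*Proof of Corollary 1.2.* For the first claim take $r=\sqrt\varepsilon$ and $\alpha=C_0\log\log(16d)$. For the second, let $r$ be the radius of convexity and take $\alpha=C_0\log(\varepsilon^{-1}\log16d)$. The Euclidean statement follows on replacing $\varepsilon$ by $\varepsilon/d$. ∎

## 3 Proof of Theorems 2.5 and 2.6

We begin with the law of a single free block. The horizon $t$ was chosen so that offsets of order one carry a fraction $e^{-\Lambda}$ of its second moment at late steps, up to powers of $\beta$. This fraction is large enough to leave local minima and small enough not to bias the final position.

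**Lemma 3.1.** *The vector $Z_k:=Z^1_{k,1}\in\mathbb R^\kappa$ has an orthogonally invariant law, and $\mathbb E|Z_k|^2=\delta^2$. For all $k\le K$,*
$$\mathbb E\big[|Z_k|^2\mathbf 1_{|Z_k|>\beta}\big]\le\beta^{-2}e^{-\Lambda}\delta^2\le\delta^2/2. \tag{3.1}$$
*For late $k$ and $2\beta\le|z|\le R_1$,*
$$\mathbb P(|Z_k-z|\le\beta)\ge\beta^{\kappa+3}e^{-\Lambda}\delta^2. \tag{3.2}$$

*Proof.* The recursion preserves orthogonal invariance. Moreover $|Z_k|=|Z_0|A_0\cdots A_{k-1}$, where the factors are independent and each $A_l$ is distributed as $A=|av+b\xi|$. Here $v$ is a fixed unit vector and $\xi\sim\mathcal N(0,I_\kappa/\kappa)$. Since $a^2+b^2=1$, the variable
$$\zeta=A^2-1=2ab\langle v,\xi\rangle+b^2(|\xi|^2-1)$$
satisfies $\mathbb E\zeta=0$, $\mathbb E\zeta^2=4h+O(h^2)$ and $\mathbb E|\zeta|^3=O(h^{3/2})$. In particular $\mathbb E|Z_k|^2=\delta^2$.

Put $\vartheta=\sqrt{2\Lambda/t}$, so that $\ell=(1+\vartheta)t$. Since $\ell\ge4\Lambda$, we have $t\ge2\Lambda$ and $\vartheta\le1$. On $[-1,\infty)$, the function $(1+\zeta)^{1+\vartheta/2}$ differs from its second-order Taylor polynomial by at most $C|\zeta|^3$. Hence
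$$\mathbb EA^{2+\vartheta}\le1+(\vartheta+\vartheta^2/2)h+Ch^{3/2}.$$
Using $kh\le t$ and $t\sqrt h\le1$, we get
$$\mathbb E|Z_k|^{2+\vartheta}\le C\delta^2\exp\big(-\vartheta\ell+(\vartheta+\vartheta^2/2)t\big)=C\delta^2e^{-\Lambda}.$$
This implies (3.1).

For (3.2), consider the probability measure $d\mathbb Q=\delta^{-2}|Z_k|^2d\mathbb P$. The factors of $|Z_k|$ remain independent under $\mathbb Q$. Expand $(1+\zeta)\log^p(1+\zeta)$ for $p=1,2,3$ in the same way. This shows that, under $\mathbb Q$, both the mean and the variance of $\log A_l$ are $h+O(h^{3/2})$, and its third absolute moment is $O(h^{3/2})$. Let $u=kh\in[t-1,t]$. By the Berry–Esseen theorem, the $\mathbb Q$-distribution function of $S=\sum_{l<k}\log A_l$ differs from that of $\mathcal N(u,u)$ by at most $C\sqrt{ht}\le\delta$.

The event $\delta\le|Z_0|\le2\delta$ has $\mathbb Q$-probability at least $c$. Fix such a value of $|Z_0|$. The condition $|z|\le|Z_k|\le|z|+\beta/2$ then says that $S$ lies in an interval of length at least $c\beta$. With $\omega=\log(1/\beta)\le t$, every point $y$ of this interval satisfies $|y-u|\le\vartheta t+\omega$. Therefore
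$$\frac{(y-u)^2}{2u}\le\frac{(\vartheta t+\omega)^2}{2t}+4\le\Lambda+\frac32\omega+4.$$
The Gaussian measure of the interval is thus at least $c\beta^{5/2}t^{-1/2}e^{-\Lambda}\ge c\beta^3e^{-\Lambda}$. The Berry–Esseen error $2\delta\le2e^{-10\Lambda}$ is negligible in comparison. Returning to $\mathbb P$, we obtain
$$\mathbb P\big(|z|\le|Z_k|\le|z|+\beta/2\big)\ge c\beta^3e^{-\Lambda}\delta^2.$$
The direction of $Z_k$ is uniform and independent of its norm. It lies within $\beta/(2R_1+2)$ of $z/|z|$ with probability at least $c\beta^{\kappa-1}$. This proves (3.2). ∎

The next lemma is a Laplace principle for one block, with the other blocks frozen.

**Lemma 3.2.** *Let $s=|x_j|\in[\varrho/2,R_1]$ and $\|x\|_\infty\le s+2\beta$. Put $v=x_j/s$ and $f(z)=\mathcal E(x[j,x_j+z])-\mathcal E(x)$. Let $k\le K$, and suppose that $k$ is late or $s\ge L/H$. Then*
$$I:=\mathbb E\big[\langle v,Z_k\rangle e^{-\alpha f(Z_k)}\big]\le-\beta\delta^2/2.$$

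*Proof.* Write $Z=Z_k$, $y=\langle v,Z\rangle$ and $Z'=Z-2yv$. Split $I=I_{\rm near}+I_{\rm far}$ according to whether $|Z|\le\beta$ or $|Z|>\beta$. By reflection symmetry, the integrand in either term may be replaced by
$$y\big(e^{-\alpha f(Z)}-e^{-\alpha f(Z')}\big)\mathbf 1_{y>0}.$$
Assumption 2.1 gives
$$f(Z)-f(Z')\ge2(2Hs-L)y\qquad\text{on }\{y>0\}. \tag{3.3}$$
For $|z|\le\beta$ we have $\alpha|f(z)|\le1$. The mean value theorem therefore gives $I_{\rm near}\le2eL\alpha\delta^2\le\delta^2/\beta$.

By (3.1) and invariance, $\mathbb E[y^2\mathbf 1_{y>0,|Z|\le\beta}]\ge\delta^2/(4\kappa)$. The mean value theorem thus also gives the implication
$$f(Z)-f(Z')\ge2\beta y\ \text{ on }\{y>0,|Z|\le\beta\}\quad\Longrightarrow\quad I_{\rm near}\le-\frac{\alpha\beta\delta^2}{2e\kappa}\le-\beta\delta^2. \tag{3.4}$$
If $s\ge L/H$, then (3.3) shows that $I_{\rm far}\le0$ and that (3.4) applies. This settles that case.

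Now let $k$ be late. Since $(1-\theta)s\ge3\beta$, Assumption 2.2 applies to block $j$ at every point $x[j,z]$ with $|z|\ge s-\beta$. Let $M=e^{-\alpha f(-x_j)}$.

On $\{y>0\}$ we have $|x_j+Z|\ge s$, and hence $e^{-\alpha f(Z)}\le Me^{-\alpha\Gamma(s)}$. On $\{|Z+x_j|\le\beta\}$ we have $y\le-3\beta$, $|Z|>\beta$ and $e^{-\alpha f(Z)}\ge M/e$. The rest of $\{y\le0\}$ contributes nonpositively to $I_{\rm far}$ in its original form. Using $y\le|Z|^2/\beta$ on $\{|Z|>\beta\}$ and Lemma 3.1, we find
$$I_{\rm far}\le Me^{-\Lambda}\delta^2\big(\beta^{-3}e^{-\alpha\Gamma(s)}-\beta^{\kappa+4}\big). \tag{3.5}$$
By (2.2), the bracket is at most $-\beta^{\kappa+4}/2$ whenever $s\ge r_1$. We distinguish two cases.

*Case $s\ge r/4$.* Assumption 2.2 gives $M\ge e^{\alpha\Gamma(s)}\ge e^{2\Lambda}$. By (3.5) and (2.2), $I_{\rm far}\le-\frac12\beta^{-\kappa-12}\delta^2$. Together with $I_{\rm near}\le\delta^2/\beta$, this gives $I\le-\delta^2$.

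*Case $s<r/4$.* Since $s\ge\varrho/2$, this case occurs only under the convexity condition. If $s\ge r_1$, then $I_{\rm far}\le0$. Otherwise $M\le e^{\alpha(L+H)r_1}\le e^{\Lambda/2}$, and (3.5) gives $I_{\rm far}\le\beta^{-3}e^{-\Lambda/2}\delta^2\le\beta^2\delta^2$.

The function $\varphi(z)=\mathcal E(x[j,z])$ is convex and $(L+2H)$-Lipschitz on $\{|z|\le r\}$. For $|Z|\le\beta$, let $p$ be a subgradient of $\varphi$ at $z=x_j+Z'$. Then $\langle p,z\rangle\ge\varphi(z)-\varphi(0)\ge\Gamma(\varrho/4)$, and so
$$s\langle p,v\rangle\ge\Gamma(\varrho/4)-(L+2H)\beta\ge\beta.$$
As $s\le1$, we get $f(Z)-f(Z')\ge2y\langle p,v\rangle\ge2\beta y$ for $y>0$. By (3.4), $I\le-(\beta-\beta^2)\delta^2\le-\beta\delta^2/2$. ∎

*Proof of Theorem 2.5.* Write $Z=Z^1_k$ for the full free offset, and let $Z^-=Z[j,0]$. The block $Z_j$ is centered and independent of $Z^-$. Lemma 2.4 therefore gives
$$\big|\mathbb E[Z_jw_\mu(Z)\mid Z^-]\big|=\big|\mathbb E[Z_j(w_\mu(Z)-w_\mu(Z^-))\mid Z^-]\big|\le W\delta^2.$$
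This proves the first claim.

The event $\|Z^-\|_1\le\beta$ has probability at least $1-n\delta/\beta\ge1-W^{-9}$. On this event $\chi(Z)=1$, and $x=\mu+Z^-$ satisfies the hypotheses of Lemma 3.2. Moreover
$$w_\mu(Z)=e^{-\alpha(\mathcal E(x)-\mathcal E(\mu))}\,e^{-\alpha f(Z_j)},$$
where the first factor is at least $1/2$. Hence
$$\big\langle G_{k,j}(\mu),\mu_j/|\mu_j|\big\rangle\le-(1-W^{-9})\frac{\beta\delta^2}4+W^{-8}\delta^2\le-\frac{\beta\delta^2}8.\qquad∎$$

The particles interact only through $g_k$. The next lemma gives concentration however $g_k$ depends on the past. We apply it both across particles and across blocks.

**Lemma 3.3.** *Let $a^2+b^2\le1$ and $\Theta\ge\max\{1,kb^2\}$. Consider finitely many adapted $\mathbb R^\kappa$-valued processes*
$$Y^\iota_{l+1}=aY^\iota_l+b\,s^\iota_l\xi^\iota_l,\qquad|s^\iota_l|\le|Y^\iota_l|+\gamma^\iota_l,$$
*with adapted scalars $s^\iota_l$ and $\gamma^\iota_l\ge0$. Assume that the $Y^\iota_0$ are independent, centered and square integrable, and that given $\mathcal F_l$ the $\xi^\iota_l$ are independent with law $\mathcal N(0,I_\kappa/\kappa)$. Put*
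$$\Sigma=3\sum_\iota\mathbb E|Y^\iota_0|^2+8\Theta b^2\sum_{l<k}\sum_\iota(\gamma^\iota_l)^2,\qquad\psi_v(y)=\log\big(1+\langle v,y\rangle+|y|^2\big).$$
*Then $\sum_\iota\mathbb E|Y^\iota_k|^2\le\mathbb E\Sigma$, and for all $\vartheta>0$ and $|v|\le1$,*
$$\mathbb E\exp\Big(\sum_\iota\psi_v(\vartheta Y^\iota_k)-\vartheta^2\Sigma\Big)\le1.$$

*Proof.* Since $(s^\iota_l)^2\le(1+\Theta^{-1})|Y^\iota_l|^2+2\Theta(\gamma^\iota_l)^2$, we have
$$\mathbb E\big[|Y^\iota_{l+1}|^2\mid\mathcal F_l\big]\le(1+b^2/\Theta)|Y^\iota_l|^2+2\Theta b^2(\gamma^\iota_l)^2.$$
The numbers $c_l=(1+b^2/\Theta)^{k-l}$ lie in $[1,e]$, so iteration gives the first claim.

The polynomials $p_l(y)=1+\vartheta a^{k-l}\langle v,y\rangle+c_l\vartheta^2|y|^2$ are at least $3/4$. Thus
$$\mathbb E\big[p_{l+1}(Y^\iota_{l+1})\mid\mathcal F_l\big]\le p_l(Y^\iota_l)+2e\Theta b^2\vartheta^2(\gamma^\iota_l)^2\le p_l(Y^\iota_l)\,e^{8\Theta b^2\vartheta^2(\gamma^\iota_l)^2}.$$
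By conditional independence,
$$\prod_\iota p_l(Y^\iota_l)\,\exp\Big(-8\Theta b^2\vartheta^2\sum_{l'<l}\sum_\iota(\gamma^\iota_{l'})^2\Big),\qquad l\le k,$$
is a nonnegative supermartingale. Its initial expectation is at most $\exp(3\vartheta^2\sum_\iota\mathbb E|Y^\iota_0|^2)$. ∎

We will use the elementary bounds
$$\psi_0(y)\ge\tfrac12\min\{|y|^2,1\},\qquad\psi_v(y)\ge\max\big\{\langle v,y\rangle-\tfrac12|y|^2,\,-1\big\}. \tag{3.6}$$
The second follows from $\log(1+z)\ge z-z^2/2$ for $z\ge0$ and from $1+z+z^2\ge\max\{e^z,3/4\}$ for $z\le0$.

*Proof of Theorem 2.6.* We omit the index $k$ where it is fixed.

*Step 1: the free offsets.* Fix $k$, $j$ and $\mu$. Each coordinate of $Z^i_jw_\mu(Z^i)$ is bounded by $W$ and has variance at most $W^2\delta^2$. Recall that $N\delta^2\ge nW^{10}$. By Bernstein's inequality, its average over $i$ deviates from its mean by more than $\delta^2/W^2$ with probability at most $2e^{-nW^4/4}$.

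The set $\{\|\mu\|_\infty\le R_1\}$ has a $\delta^3$-net in $\|\cdot\|_1$ with at most $e^{Cn\ell}$ points. Take a union bound over this net and over $k$, $j$ and the coordinates, and use the Lipschitz bound of Lemma 2.4. Apply Bernstein's inequality also to the squares of $\bar Z^i_j=\min\{|Z^i_j|,1\}$. Outside an event of probability $e^{-nW^3}$, we obtain for all $k$, $j$ and $\mu$
$$\Big|\frac1N\sum_iZ^i_jw_\mu(Z^i)-G_{k,j}(\mu)\Big|\le\frac{\delta^2}{2W},\qquad\frac1N\sum_i(\bar Z^i_j)^2\le2\delta^2. \tag{3.7}$$

*Step 2: no particle has many large blocks.* Fix $i$ and $k$. Apply Lemma 3.3 to the $n$ blocks of $\widehat U^i$, with $\gamma=\bar g$ and $\Theta=\kappa t$. This gives
$$\mathbb E|\widehat U^i_k|^2\le\Sigma\le3n\delta^2+8\Theta^2n\bar g^2\le4n\delta^2. \tag{3.8}$$
Let $y=\sqrt n\,\delta\le\sqrt\delta$, and take $\vartheta=1/y$ and $v=0$. By Markov's inequality, with probability at least $1-\delta^{60\kappa}$,
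$$\sum_j\log\big(1+|\widehat U^i_j|^2/y^2\big)\le S_1:=61\kappa\ell.$$
On this event we sort the blocks by their norm.

- Blocks of norm at most $y$ contribute at most $\sqrt{2nS_1}\,y=n\delta\sqrt{2S_1}\le1$ to $\operatorname{sp}(\widehat U^i)$, by (3.6) and Cauchy–Schwarz.
- At most $2S_1$ blocks have norm in $(y,\sqrt y]$. They contribute at most $2S_1\delta^{1/4}\le1$.
- Each larger block adds at least $\log(1/y)\ge\ell/2$ to the sum of logarithms, so there are at most $122\kappa$ of them.

Hence $\operatorname{sp}(\widehat U^i)\le124\kappa$.

*Step 3: the effect of the interaction.* The difference $V^i=\widehat U^i-Z^i$ starts at zero. By the reverse triangle inequality, its blocks satisfy the recursion of Lemma 3.3 with $\gamma=\bar g$. Fix $j$ and $k$, and apply the lemma to the $N$ processes $V^i_j$ with $\Theta=\kappa t$ and $\vartheta=1/(\sqrt N\bar g)$. Then $\vartheta^2\Sigma\le8\Theta^2$. For each $v$, with probability at least $1-\delta^{60\kappa}$,
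$$\sum_i\psi_v(\vartheta V^i_j)\le S_2:=60\kappa\ell+8\kappa^2t^2\le C\beta^{-2}.$$
We require this for $v=0$ and for the $2\kappa$ signed coordinate vectors.

Let $\mathcal B$ be the set of particles with $\vartheta\|V^i\|_\infty>1$. Using $v=0$ for every $j$, together with (3.6), we get
$$|\mathcal B|\le2nS_2,\qquad\frac1N\sum_{i\notin\mathcal B}|V^i_j|^2\le2S_2\bar g^2. \tag{3.9}$$
For the other $v$, (3.6) gives $\vartheta\sum_{i\notin\mathcal B}\langle v,V^i_j\rangle\le2S_2+|\mathcal B|\le4nS_2$. Since $n/\sqrt N\le n\delta$,
$$\Big|\frac1N\sum_{i\notin\mathcal B}V^i_j\Big|\le CS_2\,n\delta\,\bar g. \tag{3.10}$$

Let $\Omega_*$ be the intersection of all events in Steps 1–3. Steps 2 and 3 involve at most $\delta^{-7}$ events, so
$$\mathbb P(\Omega_*^c)\le\delta^{60\kappa-7}+e^{-nW^3}\le\delta^{50\kappa}.$$

*Step 4: comparison on $\Omega_*$.* For each particle,
$$\widehat U_jw_\mu(\widehat U)-Z_jw_\mu(Z)-V_j=V_j\big(w_\mu(\widehat U)-1\big)+Z_j\big(w_\mu(\widehat U)-w_\mu(Z)\big). \tag{3.11}$$
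Lemma 2.4 gives
$$|w_\mu(\widehat U)-1|\le W\min\{1,\|\widehat U\|_1\}\le W\sum_l(\bar Z_l+|V_l|). \tag{3.12}$$
If $|Z_j|\le1$, the last term of (3.11) has norm at most $W\bar Z_j\|V\|_1$. If $|Z_j|>1$, the left-hand side of (3.11) has norm at most $2W\|V\|_1$, because $u_jw_\mu(u)$ is $W$-Lipschitz. In both cases the norm of (3.11) is at most
$$2W\sum_l\big(|V_j|\bar Z_l+|V_j||V_l|+\bar Z_j|V_l|\big).$$
Average over $i\notin\mathcal B$, and use Cauchy–Schwarz with (3.7), (3.9) and $\bar g\le\delta$. Then add (3.10), and bound the contribution of each particle in $\mathcal B$ by $2W$. This yields
$$\Big|\frac1N\sum_i\big(\widehat U^i_jw_\mu(\widehat U^i)-Z^i_jw_\mu(Z^i)\big)\Big|\le CS_2W\Big(n\delta\,\bar g+\frac nN\Big)\le CS_2W^{-8}\delta^2\le\frac{\delta^2}{2W}.$$
Together with (3.7), this proves the last claim of the theorem.

Finally, averaging (3.12) in the same way gives
$$\Big|\frac1N\sum_iw_\mu(\widehat U^i)-1\Big|\le CS_2W\Big(n\delta+\frac nN\Big)\le\frac12.\qquad∎$$

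It remains to prove the moment bound used on $\Omega_*^c$. A Grönwall argument would lose a factor exponential in $K$. We avoid this by following the weighted second moment, which the deterministic part of a stable step does not increase.

**Lemma 3.4.** *With the parameters (2.4), $\|X^i_K\|_{L^4}\le\delta^{-3\kappa-8}$.*

*Proof.* Let $Q_k=(\sum_i\pi^i_k|X^i_k|^2)^{1/2}$ and $q_k=\min_i|X^i_k|$. The Gibbs variational principle (A.2) gives
$$\sum_i\pi^i_k\mathcal E(X^i_k)\le\min_i\mathcal E(X^i_k)+\alpha^{-1}\log N.$$
By Assumption 2.1, it follows that
$$HQ_k^2-L\sqrt n\,Q_k\le Hq_k^2+L\sqrt n\,q_k+\alpha^{-1}\log N.$$
Completing the squares,
$$Q_k\le q_k+L\sqrt n/H+\sqrt{\log N/(H\alpha)}\le q_k+\delta^{-1}.$$

Given $\mathcal F_k$, equip $\mathbb R^{dN}$ with the norm $(\sum_i\pi^i_k|y^i|^2)^{1/2}$. The vector $(X^i_{k+1})_i$ is conditionally Gaussian, and its norm is at least $q_{k+1}$. Its mean has squared norm
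$$|m_k|^2+a^2\sum_i\pi^i_k|X^i_k-m_k|^2\le Q_k^2,$$
and its total variance is at most $b^2Q_k^2$. By (A.1),
$$\|Q_{k+1}\|_{L^4}\le(1+3b^2)^{1/2}\|Q_k\|_{L^4}+\delta^{-1}.$$
We have $(1+3b^2)^{K/2}\le e^{3\kappa t/2}\le\delta^{-3\kappa/2}$ and $\|X^i_0\|_{L^4}\le\delta^{-1}$. Hence
$$\|m_k\|_{L^4}\le\|Q_k\|_{L^4}\le(K+2)\,\delta^{-3\kappa/2-1}.$$

Now write
$$X^i_{k+1}=\big[aX^i_k+bD(X^i_k)\xi^i_k\big]+\big[\tau m_k+b\big(D(X^i_k-m_k)-D(X^i_k)\big)\xi^i_k\big].$$
Applying (A.1) to each bracket gives
$$\|X^i_{k+1}\|_{L^4}\le(1+3b^2)^{1/2}\|X^i_k\|_{L^4}+3\|m_k\|_{L^4}.$$
Iterating and using $K\le\delta^{-3}$ proves the claim. ∎

## 4 Proof of Theorem 1.3

We use the decomposition (2.1) with general parameters. Here $\mu_0=0$ and $|x^*|^2=n$.

*Proof of (i).* Put $T=1+\lambda K\Delta t$, and let $F_k$ be the minimum in (A.2) for the energies $\mathcal E(X^i_k)$. Since $a^2+b^2\le1$,
$$\mathbb E\Big[\sum_i\pi^i_k\mathcal E(X^i_{k+1})\,\Big|\,\mathcal F_k\Big]=|m_k-x^*|^2+(a^2+b^2)\sum_i\pi^i_k|X^i_k-m_k|^2\le\sum_i\pi^i_k\mathcal E(X^i_k).$$
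Using $\pi_k$ as a competitor for $F_{k+1}$ therefore gives $\mathbb EF_{k+1}\le\mathbb EF_k$. The uniform competitor gives $\mathbb EF_0\le2n$. The entropy term in (A.2) is nonnegative, so
$$\mathbb E|m_k-x^*|^2\le\mathbb E\sum_i\pi^i_k|X^i_k-x^*|^2\le2n.$$
From $\mu_{k+1}-x^*=a(\mu_k-x^*)+\tau(m_k-x^*)$ we get $\|\mu_k-x^*\|_{L^2}\le\sqrt{2n}\,T$. Hence
$$\mathbb E|g_k|^2\le\mathbb E\sum_i\pi^i_k|U^i_k|^2\le8nT^2.$$

Apply Lemma 3.3 to the blocks of $U^i$, with $\gamma^j_l=|g_{l,j}|$ and $\Theta=2T\ge Kb^2$. The variable $\Sigma$ is the same for all $i$, and $\mathbb E\Sigma\le259nT^4$. Let $\Xi$ be the maximum of $\sum_j\psi_{\pm v}(\vartheta U^i_{k,j})$ over $i$ and both signs. Then $\mathbb Ee^{\Xi-\vartheta^2\Sigma}\le2N$, and Jensen's inequality gives
$$\mathbb E\,\Xi\le\log(2N)+259\vartheta^2nT^4.$$
By (3.6), $\vartheta|\langle U^i_k,x^*\rangle|\le\Xi+\vartheta^2|U^i_k|^2/2$ for every $i$. Averaging with the weights $\pi^i_k$ and optimizing over $\vartheta$, we get
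$$\mathbb E|\langle g_k,x^*\rangle|\le\inf_{\vartheta>0}\Big(\frac{\log(2N)}\vartheta+263\,\vartheta nT^4\Big)\le33T^2\sqrt{n\log(2N)}.$$
By (2.1), different blocks of $U^i_K$ are centered and uncorrelated. Thus $\mathbb E\langle U^i_K,x^*\rangle^2\le\mathbb E|U^i_K|^2\le259nT^4$. The claim follows from
$$X^i_K=U^i_K+\tau\sum_{k<K}g_k \tag{4.1}$$
and $K\tau=T-1$. ∎

*Proof of (ii).* Consider the Hilbert norm $|u|_*^2=(\langle u,x^*\rangle^2+|u|^2)/n$. It satisfies $\mathbb E|D(u)\xi^i_k|_*^2\le2|u|_*^2$ for every $u$. Let $q=2+\log N$ and $y_k=(\mathbb E|U^1_k|_*^q)^{1/q}$.

The particles are exchangeable and $|g_k|_*\le\max_i|U^i_k|_*$. Hence $(\mathbb E|g_k|_*^q)^{1/q}\le N^{1/q}y_k\le ey_k$. Apply (A.1) conditionally on $\mathcal F_k$, and then Minkowski's inequality in $L^{q/2}$. With the hypothesis on $\sigma$, this gives
$$y_{k+1}^2\le\big(a^2+2(1+e)^2qb^2\big)y_k^2\le\Big(1-\frac{\tau(2-\tau)}2\Big)y_k^2.$$
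Also $y_0^2\le2q$ by (A.1). Thus $\tau\sum_ky_k\le4\sqrt{2q}/(2-\tau)$, and (4.1) yields
$$\mathcal O\le\sqrt{\frac{2q}n}\Big(1+\frac{4e}{2-\tau}\Big)\le\frac{19}{2-\tau}\sqrt{\frac qn}.\qquad∎$$

## 5 Conclusion

In high dimensions, the step size of CBO can decide whether its cost is polynomial or exponential. With weak noise, the algorithm needs exponentially many particles in the setting of Theorem 1.3 whenever $\lambda\Delta t$ stays below $2$ by a fixed amount. At the edge of mean square stability, it minimizes a broad class of multimodal objectives with $d^5\operatorname{polylog}(d)$ evaluations. The guarantee is thus a property of the time-discrete scheme and is lost as $\Delta t\to0$.

We have not determined the optimal power of $d$, nor whether coordinatewise noise can exploit blocks of size $\kappa>1$ when the partition is unknown.

## A Technical auxiliary results

**Bernstein's inequality** [4, Section 2.8]. Let $Y_1,\dots,Y_N$ be i.i.d. with $|Y_1|\le B$ and variance at most $s^2$. For $x>0$,
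$$\mathbb P\Big(\Big|\frac1N\sum_iY_i-\mathbb EY_1\Big|>x\Big)\le2\exp\Big(-\frac{Nx^2}{2s^2+4Bx/3}\Big).$$

**Berry–Esseen theorem** [8, Section XVI.5]. Consider a sum of $k$ i.i.d. variables with variance $s^2$ and third absolute central moment $\gamma$. Its distribution function differs from that of the normal law with the same mean and variance by at most $3\gamma/(s^3\sqrt k)$.

**Gaussian moments.** Let $y$ be a vector and $\zeta$ a centered Gaussian vector in a Euclidean space. For $q\ge2$,
$$\big(\mathbb E|y+\zeta|^q\big)^{2/q}\le|y|^2+(q-1)\,\mathbb E|\zeta|^2. \tag{A.1}$$
Indeed, the Ornstein–Uhlenbeck operator $T_\rho$ with $\rho=(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$ [15]. By Jensen's inequality, $|y+\zeta|\le(T_\rho F)(\zeta)$ for $F(\zeta)=|y+\zeta/\rho|$.

**Gibbs variational principle.** For real numbers $E_1,\dots,E_N$, the minimum
$$\min_\pi\Big\{\sum_i\pi^iE_i+\frac1\alpha\sum_i\pi^i\log(N\pi^i)\Big\} \tag{A.2}$$
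over probability vectors is attained at $\pi^i\propto e^{-\alpha E_i}$. The entropy $\sum_i\pi^i\log(N\pi^i)$ lies in $[0,\log N]$.

## B Constants appearing in the paper

The quantities are chosen in the order listed.

| Quantity | Role | Size |
|---|---|---|
| $R_1,\ r_1$ | confinement radius, inner radius | constants |
| $e^{-\Lambda}$ | share of the second moment in large offsets | $e^{-c\alpha}$ |
| $\beta$ | spatial tolerance | $e^{-c\alpha}$ |
| $W$ | bound on the truncated weights | $e^{C_1\alpha}$ |
| $\delta$ | initial spread per block | $W^{-10}n^{-1}$ |
| $\bar g$ | bound on $\lVert m_k-\mu_k\rVert_\infty$ | $3W\delta^2$ |
| $h$ | $\sigma^2\Delta t$ | $\beta^2\delta^2$ |
| $N,\ K$ | particles, iterations | $\lceil\delta^{-3}\rceil$, at most $W\delta^{-2}$ |
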